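# UNIVERSAL CHATTERING RATIOS AT UNSATURATED SINGULAR JUNCTIONS OF EVERY ORDER IN SINGLE-INPUT OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ways in which a Hamiltonian trajectory can enter or leave a singular arc of intrinsic order $q$ are classified for every $q$. The control is assumed to be scalar and bounded, the Kelley condition strict, and the singular control interior to the control interval at the junction. There are exactly $\lfloor q/2\rfloor$ chattering modes, and for odd $q$ there are also junctions without switching. In each chattering mode the switching times are asymptotically geometric, with ratios determined by $q$ and the position of the singular control in the interval. For Fuller's problem of order $q$, the initial states are sorted among the modes by a chain of continuous graphs of dimensions $q,q-2,q-4,\dots$. The proofs combine convexity with a count of sign changes in the primal and dual states.

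**Keywords:** convex optimal control, Hamiltonian trajectories, singular arcs, junction conditions, chattering, Fuller's problem, linear-quadratic control

## 1. Introduction

Rockafellar [1] characterized optimal trajectories of linear systems with convex costs by a generalized Hamiltonian equation, and used that equation to prove optimal controls essentially bounded. Here the equation is used to determine how they switch. When there is one bounded control and it enters the cost linearly, the difficulty lies at the junctions with singular arcs, where switching times may accumulate.

We show that, under assumptions (A1)–(A3) below, only finitely many patterns of accumulation are possible at a junction, all of them self-similar (Theorem 5.3). They depend only on the order $q$ of the arc and the position of the singular control between its bounds. Longer cycles, quasiperiodic switching and chaotic switching are thereby excluded at every order. We also determine the asymptotic behavior of all optimal trajectories in Fuller's problem of order $q$ (Theorem 5.2).

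Fuller [2] solved that problem for $q=2$, and Grensted and Fuller [3] calculated self-similar solutions for higher orders. McDanell and Powers [4] showed that an unsaturated junction of even order cannot be piecewise analytic. Kupka [5] and Zelikin and Borisov [6] proved that chattering of order two persists under perturbation. The book [6] also studies order three and self-similar solutions of higher order. The problem of general order is its Problem 5.1, and is the subject of conjectures there; see also [7, §11.4]. To my knowledge, it has not been proved for general $q$ that every trajectory approaches a self-similar one.

Boarotto and Sigalotti [8] bound the depth of iterated accumulations for generic single-input systems, without describing their asymptotics. Wang et al. [9] determine a chattering mode in a state-constrained problem of order four. With two controls, chaotic chattering occurs even for a quadratic cost [10], so the restriction to one control is essential.

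Fix $q\ge1$ and write
$$N=2q,\qquad \sigma=(-1)^{q+1}.$$
We describe an extremal on $[t_0,t_1]$ by its control $u(t)\in[u^-,u^+]$ and its switching function $p$. A time is *critical* if $p,\dot p,\dots,p^{(N-1)}$ all vanish there. We assume:

(A1) $u(t)$ maximizes $p(t)u$ over $u\in[u^-,u^+]$ for a.e. $t$.

(A2) $p\in C^{N-1}$, $p^{(N-1)}$ is Lipschitz continuous, and
$$p^{(N)}(t)=\sigma\kappa(t)\,(u(t)-\bar u(t))\quad\text{a.e.},$$
where $\kappa$ and $\bar u$ are continuous and $\kappa>0$.

(A3) $\bar u(T)\notin\{u^-,u^+\}$ at every critical time $T$.

For a smooth control-affine system, (A2) holds near a singular arc of intrinsic order $q$ that satisfies the strict Kelley condition, and $\bar u$ is the singular control. It holds globally in the following case of the model of [1]:
$$(\mathcal P)\qquad
\begin{aligned}&\text{minimize }\int_{t_0}^{t_1}\big[a_tu_t+\tfrac12|g_t-Cx_t|^2-\langle c_t,x_t\rangle\big]dt+\text{endpoint terms},\\
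&\text{where }\dot x_t=Ax_t+Bu_t+b_t,\quad u_t\in[u^-,u^+].\end{aligned}$$
The matrices are constant, $a,b,c,g$ are $C^\infty$, and the endpoint terms satisfy the convexity, coercivity and finiteness assumptions of [1].

**Proposition 1.1.** *Suppose there is a least $q\ge1$ with $CA^{q-1}B\ne0$. Then every optimal control of $(\mathcal P)$ has a switching function satisfying (A1) and (A2), with $\kappa=|CA^{q-1}B|^2$.*

**Proof.** By [1, Theorems 2.2, 4.2, 4.4, 4.7], optimal controls satisfy the minimaximum principle. Here this says that (A1) holds for $p=B^*y-a$, where
$$-\dot y=A^*y+C^*(g-Cx)+c.$$
Thus $(x,y)$ solves a linear system with input $u$ and smooth forcing. With $G(s)=C(sI-A)^{-1}B$, the transfer function from $u$ to $p$ is
$$-G(-s)^*G(s)=\sigma\kappa s^{-N}+O(s^{-N-1}).$$
Hence $u$ is absent from the first $N-1$ derivatives of $p$, and $p^{(N)}-\sigma\kappa u$ is continuous. ∎

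The model for all junctions is Fuller's problem of order $q$. For $\alpha,\beta>0$ and $\xi\in\mathbb R^q$, it is
$$(\mathcal F)\qquad \text{minimize }\tfrac12\int_0^\infty x^2dt,\quad\text{where } x^{(q)}=u\in[-\beta,\alpha],\quad (x,\dot x,\dots,x^{(q-1)})(0)=\xi .$$
Saturated junctions and state constraints are not treated in this paper.

## 2. The relay equation.

Let $h(p)=\max\{\alpha p,-\beta p\}$. The Hamiltonian system for $(\mathcal F)$ is $x^{(q)}\in\partial h(p)$, $p^{(q)}=\sigma x$. Equivalently,
$$\sigma p^{(N)}\in\partial h(p)\quad\text{a.e.}\tag{2.1}$$
A *solution* is a function $p$ satisfying (2.1) whose *jet* $z=(z_0,\dots,z_{N-1})$, $z_k=p^{(k)}$, is locally Lipschitz. The last $q$ components of $z$ are $\sigma$ times the primal state. A vector is called *full* if none of its components vanishes.

**Proposition 2.1.** *Through every nonzero jet there passes a solution. In each direction of time it is unique, and depends continuously on that jet, for as long as $z\ne0$. On an interval where $z\neq0$, the zeros of $p$ are isolated, $p$ is piecewise polynomial of degree exactly $N$, and $z(t)$ is full except at isolated times.*

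**Proof.** The first nonzero component of $z(t)$ determines the sign of $p$ on each side of $t$. It therefore determines the nonzero constant value of $p^{(N)}$ there. This gives everything except continuous dependence, which follows from uniqueness and the Arzelà–Ascoli theorem. ∎

Define
$$\rho(z)=\max_k|z_k|^{1/(N-k)},\qquad(\delta_rz)_k=r^{N-k}z_k,\qquad Q(z)=\sigma\sum_{k=0}^{q-1}(-1)^kz_kz_{N-1-k}.$$
The form $Q$ is the pairing of the primal and dual states. Under the dilations $\delta_r$, the functions $\rho$ and $Q$ are homogeneous of degrees $1$ and $N+1$, and $|Q|\le q\rho^{N+1}$. Along a solution the derivative of $Q$ telescopes to
$$\tfrac{d}{dt}Q(z)=h(p)+z_q^2.\tag{2.2}$$
In particular, $Q$ increases strictly while $z\neq0$.

For $0\le\varepsilon\le1$, an *$\varepsilon$-solution* is a locally Lipschitz arc $z$ satisfying a.e.
$$|\dot z_k-z_{k+1}|\le\varepsilon\rho(z)^{N-1-k}\ \ (k\le N-2),\qquad \operatorname{dist}(\sigma\dot z_{N-1},\partial h(z_0))\le\varepsilon.\tag{2.3}$$
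This class is preserved by translations in time and by the rescalings $z\mapsto\delta_{1/r}z(r\,\cdot)$. It is also preserved by the reversal $z_k(t)\mapsto(-1)^kz_k(-t)$, which changes the sign of $Q$. A locally bounded sequence of $\varepsilon_i$-solutions with $\varepsilon_i\to0$ has a subsequence converging locally uniformly to the jet of a solution.

**Proposition 2.2.** *There are $L,K,\varepsilon_0>0$ such that every $\varepsilon_0$-solution has the following properties.*

*(a) $\rho(z(t))$ is $L$-Lipschitz.*

*(b) If $z\ne0$ on $[a,b)$ and $z(b)=0$, then $Q(z(a))<0$ and $b-a\le K\rho(z(a))$. For an exact solution, the hypothesis $z(b)=0$ can be weakened to $Q(z(b))\le0$.*

*(c) The set where $z=0$ is an interval, possibly empty or a single point.*

**Proof.** Where $\rho>0$, differentiate $|z_k|^{1/(N-k)}$ for an index $k$ attaining the maximum. By (2.3) this gives (a) with $L=1+\max\{\alpha,\beta\}$.

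Next, there are $c,\varepsilon_0>0$ such that
$$Q(z(t'))-Q(z(t))\ge c\,\rho(z(t))^{N+1}\quad\text{for }t'=t+\rho(z(t))/(2L).\tag{2.4}$$
Otherwise we could rescale and pass to a limit, obtaining a solution on $[0,1/(2L)]$ with $\rho(z(0))=1$ along which $Q$ does not increase. That contradicts (2.2).

For (b), start from $s_0=a$ and put $s_{i+1}=s_i+\rho_i/(2L)$, where $\rho_i$ and $Q_i$ denote values at $s_i$. If $z(b)=0$, then (a) gives $s_i<b$. Since $\rho_i\to0$, we have $s_i\to b$. By (2.4), $Q_i$ increases strictly to $0$, and
$$c\rho_i^{N+1}\le|Q_i|,\qquad |Q_{i+1}|\le(1-c/q)|Q_i|.$$
Thus $\rho_i/\rho_0$ is bounded by a fixed summable geometric sequence, and summation gives the estimate.

For an exact solution with $Q(z(b))\le0$, the same inequalities hold as long as $s_{i+1}\le b$. By (a), a final incomplete step is at most $3/2$ times the preceding step, or at most $\rho_0/(2L)$ if there is none.

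For (c), suppose $z(t)\neq0$ between two zeros of $z$. Then (b) gives $Q(z(t))<0$, and its time reversal gives $Q(z(t))>0$. ∎

A solution on a half-line $[a,\infty)$, or on $\mathbb R$, is *terminating* if it vanishes for all large $t$. By (c), its jet is nonzero at all times before its termination time.

**Proposition 2.3.** *If $p$ is terminating on $[0,\infty)$, then $x=\sigma p^{(q)}$ is the unique optimal trajectory of $(\mathcal F)$ for its initial state. At most one terminating solution corresponds to each initial state.*

**Proof.** Let $(\tilde x,\tilde u)$ be a competitor. Integrating by parts $q$ times gives
$$\int x(\tilde x-x)\,dt=\int p(u-\tilde u)\,dt\ge0.$$
Hence $\int\tilde x^2\ge\int x^2+\int(\tilde x-x)^2$. Finally, $x$ determines $p$, because $p^{(q)}=\sigma x$ and $p$ eventually vanishes. ∎

## 3. Sign changes and the optimal synthesis.

Extend a nonzero $v\in\mathbb R^N$ to a sequence by $v_{k+N}=\sigma v_k$. Its *index* $V(v)$ is the number of sign changes in $v_j,v_{j+1},\dots,v_{j+N}$ after zeros are deleted, where $j$ is any index with $v_j\ne0$. Set $V(0)=0$. The following facts are immediate.

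- For $v\ne0$, $V(v)\equiv q+1\pmod 2$.
- $V(v)$ is at most the number of nonzero components of $v$.
- $V$ is lower semicontinuous, invariant under dilations, and constant near each full vector.

This is the discrete Lyapunov function of Mallet-Paret and Smith [11] for cyclic feedback systems; related counts occur in oscillation theory [12]. Since (2.1) is discontinuous and not strictly monotone, we prove the properties needed. We write $V(f;t)$ for the index of the jet of $f$ at $t$.

**Proposition 3.1.** *Let $f$ be a difference of two solutions, one of which may be zero. On an interval where the jet $w$ of $f$ is nonzero, $V(f;t)$ is nonincreasing. At a zero $t$ of $f$ of multiplicity $\nu$ one has $V(f;t-)\ge\nu$, and if $\nu\ge2$ then $V(f;t-)>V(f;t)$.*

**Proof.** Monotonicity of $\partial h$ gives $\sigma ff^{(N)}\ge0$ a.e., and $f^{(N)}=0$ a.e. where $f=0$. So, in the extended sequence, $\dot w_k$ a.e. either vanishes or has the sign of $w_{k+1}$.

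Consider a maximal block of zero components of $w(t)$, and integrate successively from its right end. Just after $t$, each member of the block is zero or has the sign of the component following the block. Hence $V$ keeps the value $V(f;t)$ just after $t$. Just before $t$ it is at least $V(f;t)$, by lower semicontinuity. This proves monotonicity.

At a zero of multiplicity $\nu$, the components $w_0,\dots,w_\nu$ alternate just before $t$ and contribute $\nu$ changes. At $t$, the passage from the preceding nonzero component to $w_\nu$ contributes at most one. The other changes present at $t$ are present before $t$ as well. ∎

The *terminal index* of a nonzero terminating solution is the value of $V$ just before termination. Let $W_m$ consist of $0$ and the initial jets of the terminating solutions with terminal index at least $m$.

**Proposition 3.2.** *Let $p,\tilde p$ be terminating solutions whose jets at time $a$ are distinct points of $W_m$. Then their jets stay distinct until both have terminated, and $V(p-\tilde p;a)\ge m$. If they terminate at the same time $T$, the jet of $p-\tilde p$ is full at times arbitrarily close to $T$.*

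**Proof.** The first assertion follows from Proposition 2.1. If the termination times differ, then just before the later one $p-\tilde p$ equals $p$ or $-\tilde p$. The inequality then follows from Proposition 3.1.

Suppose both terminate at $T$. The function $(p-\tilde p)^{(N)}$ cannot vanish on a whole interval $(t,T)$, since the jet of the difference would then vanish there too. So arbitrarily near $T$ the difference has a polynomial piece of degree $N$, and on it a full jet. A small delay of $\tilde p$ leaves the index at such a time unchanged and makes the termination times differ. The first case now applies. ∎

Call $m$ *admissible* if $q+1\le m\le N$ and $m\equiv q+1\pmod2$.

**Theorem 3.3.** *Let $m$ be admissible, and let $\pi$ be the coordinate projection onto*
$$E=\{v\in\mathbb R^N\mid v_0=\dots=v_{m-2}=0\}.$$
*Then $W_m$ is closed, and $\pi$ maps it homeomorphically onto $E$. The terminal indices that occur are exactly the admissible numbers.*

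**Proof.** A vector with $\pi v=0$ has $V(v)\le m-1$. By Proposition 3.2, $\pi$ is therefore injective on $W_m$.

By an *$m$-arc* we mean a solution on an interval $[0,b]$ with $V\ge m$ on $[0,b)$ and $Q(z(b))\le0$. We claim:

$$\text{if }z^i\text{ are }m\text{-arcs with }z^i(0)\to v\ne0\text{ and }z^i(b_i)\to0,\text{ then }v\in W_m.\tag{3.1}$$

By Proposition 2.2, along a subsequence $b_i\to b\in(0,\infty)$ and $z^i$ converges to a solution with
$$(b-t)/K\le\rho(z(t))\le L(b-t).$$
This solution terminates at $b$. Its index is at least $m$ whenever its jet is full, which proves (3.1).

A limit $v$ as in (3.1) has $\pi v\neq0$. Normalizing to $\rho(z(0))=1$ and using compactness, we find $\eta>0$ such that every $m$-arc satisfies
$$\rho(z(b))\le\eta\rho(z(0))\quad\Longrightarrow\quad\rho(\pi z(0))\ge\eta\rho(z(0)).\tag{3.2}$$
Applied to terminating solutions, (3.1) and (3.2) show that $W_m$ is closed and that $\pi$ is proper on it. For the homeomorphism it remains to prove surjectivity.

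Let $e\in E$ have $\rho(e)=\varepsilon>0$. Since $m-1\ge q$, we have $Q(e)=0$. Along the backward solution from $e$, $Q$ is thus negative, so the jet never vanishes. Let $\Phi(e,b)$ be this jet $b$ time units before $e$. Proposition 3.1 gives $V(\Phi(e,b))\ge m-1$ for $b>0$, and parity improves this to $m$. These solutions are therefore $m$-arcs.

The continuous map $\pi\Phi$ never vanishes, and it is the identity for $b=0$. It tends to infinity as $b\to\infty$, uniformly in $e$, by Proposition 2.2(b) and (3.2).

Let $y\in E$ with $\rho(y)>\varepsilon$, and suppose $\pi\Phi$ omits $y$. For every $b$, the map $\pi\Phi(\cdot,b)$ on the sphere $\{e\in E\mid\rho(e)=\varepsilon\}$ then has degree $1$ about $0$ and degree $0$ about $y$. For large $b$ its image misses the segment from $0$ to $y$, a contradiction.

Thus $y=\pi\Phi(e,b)$ for some $(e,b)$, and (3.2) gives $\rho(\Phi(e,b))\le\rho(y)/\eta$. Letting $\varepsilon\to0$ and applying (3.1), we obtain $v\in W_m$ with $\pi v=y$.

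For $m=q+1$, this supplies every initial state of $(\mathcal F)$ with a terminating solution whose jet lies in $W_{q+1}$. By Proposition 2.3 there are no other terminating solutions, so all terminal indices are admissible. Each admissible $m$ occurs because $W_m\ne W_{m+2}$: the first is homeomorphic to $\mathbb R^{N-m+1}$, and the second is $\{0\}$ or homeomorphic to $\mathbb R^{N-m-1}$. ∎

## 4. Trajectories of constant index.

Let $\mathcal X$ be the set of solutions on $\mathbb R$ that terminate exactly at time $0$. They satisfy $|t|/K\le\rho(z(t))\le L|t|$ for $t<0$, so $\mathcal X$ is compact under locally uniform convergence of jets. For $r>0$ and $c\in\mathbb R$, put
$$(R_rp)(t)=r^{-N}p(rt),\qquad p^{r,c}(t)=(R_rp)(t-c).$$
The maps $R_r$ form a continuous flow on $\mathcal X$.

Let $\mathcal X_m$ consist of the $p\in\mathcal X$ with $V(p;t)=m$ for all $t<0$. This set is invariant. It is also closed, since a limit has index $m$ whenever its jet is full, and hence at all negative times.

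**Proposition 4.1.** *Suppose $z(0)=0$, $z(t)\ne0$ for small $t<0$, and for every $\varepsilon>0$ the arc $z$ is an $\varepsilon$-solution on some left neighborhood of $0$. Then the rescalings $\delta_{1/r}z(r\,\cdot)$ are precompact as $r\to0$, and their limits, extended by zero for $t>0$, all belong to a single $\mathcal X_m$.*

**Proof.** By Proposition 2.2 the rescalings are precompact and their limits lie in $\mathcal X$. Let $m$ be the least index taken by any limit at a negative time. That limit has index $m$ at a later time when its jet is full. Hence $V(z(-r))=m$ for arbitrarily small $r$.

For all small $r$, the inequality $V(z(-r))\le m$ implies $V(z(-r'))\le m$ for some $r'\in[r/3,r/2]$. Otherwise, take a limit along a sequence of failures. Its index is at most $m$ at time $-1$, by lower semicontinuity, and so also at a time in $[-\frac12,-\frac13]$ when its jet is full. The approximating jets have the same index at that time, a contradiction.

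Consequently every interval $[-3r,-r]$ with $r$ small contains a time at which $V(z)\le m$. Each limit inherits this property for all $r>0$. By monotonicity its index never exceeds $m$. ∎

If $p\in\mathcal X_N$, then $q$ is odd and $p$ has no negative zeros. So $\mathcal X_N$ consists of the two solutions equal to $\alpha t^N/N!$ and $-\beta t^N/N!$ for $t<0$.

Assume now that $m<N$ and $p\in\mathcal X_m$. The negative zeros of $p$ are simple, by Proposition 3.1. They accumulate at $0$, since otherwise $p$ would be a multiple of $t^N$ near $0$ and would have index $N$. A zero with $\dot p>0$ will be called *upward*.

We write $V(f)\le m$ to mean that $V(f;t)\le m$ for all $t$. This condition passes to limits by lower semicontinuity.

**Proposition 4.2.** *(a) Let $Y$ be a compact set of pairs of distinct elements of $\mathcal X$, invariant under simultaneous rescaling, such that $V(p-\tilde p)\le m$ on $Y$. Then there is $\delta>0$ such that $V(p-\tilde p^{\,r,c})\le m$ on $Y$ for $|r-1|<\delta$ and all $c$.*

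*(b) Let $p,\tilde p\in\mathcal X_m$ with $m<N$, and suppose $V(p-\tilde p^{\,r,c})\le m$ for all $r,c$. Then $p=R_{\tilde t/t}\,\tilde p$ whenever $t$ and $\tilde t$ are upward zeros of $p$ and $\tilde p$ respectively.*

**Proof.** (a) By Proposition 3.2, each difference has a full jet at some time in $(-1,0)$. By compactness and monotonicity, there are $\delta>0$ and $\tau<0$ such that on $Y$
$$V(p-\tilde p^{\,r,c};t)\le m\quad\text{for }t\ge\tau,\ |r-1|<\delta,\ |c|<\delta.$$
Now let $c$ be arbitrary. Since $R_s(\tilde p^{\,r,c})=(R_s\tilde p)^{r,c/s}$, invariance gives the same inequality for $t\ge s\tau$ when $s$ is large. Let $s\to\infty$.

(b) Choose $r$ and $c$ so that the zero $\tilde t$ of $\tilde p$ is carried to a zero of $\tilde p^{\,r,c}$ at $t$, with slope $\dot p(t)$. Then $f=p-\tilde p^{\,r,c}$ has a multiple zero at $t$. If $f\not\equiv0$, Propositions 3.1 and 3.2 give
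$$V(f;t-)>V(f;t)\ge m,$$
contrary to hypothesis. So $f\equiv0$. Comparing termination times gives $c=0$, and then $r=\tilde t/t$. ∎

A *cycle* is an element $p\in\mathcal X_m$, $m<N$, such that
$$P(s)=e^{Ns}p(-e^{-s})$$
is periodic with exactly two zeros in each period. Rescaling $p$ translates $P$.

**Proposition 4.3.** *For $m<N$, every element of $\mathcal X_m$ is a cycle.*

**Proof.** We first treat a minimal nonempty compact invariant set $M\subset\mathcal X_m$.

*Step 1: $V(p-R_rp)\le m$ on $M$ for $r>1$ close to $1$.* Choose $t<0$ at which the jet $z$ of $p$ is full. The $k$th component of the jet of $p-R_rp$ at $t$ is
$$\int_1^r s^{k-N-1}\big[(N-k)p^{(k)}(st)+s|t|\,p^{(k+1)}(st)\big]ds.$$
Call $k$ *steady* if $z_k(t)$ and $z_{k+1}(t)$ have the same sign in the extended sequence. There are $N-m\ge1$ steady indices modulo $N$. Recall that $p^{(N)}$ has the sign of $\sigma p$. For steady $k$ and $r$ close to $1$, the integral therefore has the sign of $z_k(t)$. This remains true for all solutions near $p$, with a common range of $r$.

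Between consecutive steady indices $k<k'$, the sequence $z(t)$ has $k'-k-1$ sign changes. Any sequence with the same signs at $k$ and $k'$ has at most $k'-k$ changes there, and by parity at most $k'-k-1$. Hence $V(p-R_rp;t)\le m$.

Compactness gives one range of $r$ and one $\tau<0$ for which this holds on $M$ at all times $t\ge\tau$. Invariance extends it to all times.

*Step 2: $M$ is the orbit of a cycle.* Let $\Lambda$ be the set of $r>1$ such that $V(p-R_rp)\le m$ for all $p\in M$. It is closed in $(1,\infty)$ and contains all $r>1$ near $1$. By Proposition 4.2(a), it is a neighborhood of each of its points $r$ for which $R_r$ has no fixed point in $M$.

If no $R_r$ with $r>1$ has such a fixed point, it follows that $\Lambda=(1,\infty)$. Otherwise $M$ is a single periodic orbit. It has a least period $r_1>1$, because its elements have isolated zeros. Then $\Lambda$ contains $(1,r_1]$, and periodicity again gives $\Lambda=(1,\infty)$.

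Interchanging the two solutions covers $r<1$. Proposition 4.2(a) now yields
$$V(p-p^{r,c})\le m\qquad(p\in M)\tag{4.1}$$
for all $c$ and all $r$ outside a discrete set. By passage to the limit, it holds for all $r$. Apply Proposition 4.2(b) to two consecutive upward zeros of $p$. This shows that $p$ is a cycle.

*Step 3: the general case.* Let $p\in\mathcal X_m$. The set of limits of $R_sp$ as $s\to\infty$ contains a minimal set, hence a cycle $\tilde p$ satisfying (4.1). After multiplying by bounded factors and taking a subsequence, we have $s_i\to\infty$ with
$$R_{s_i}\tilde p=\tilde p,\qquad R_{s_i}p\to R_a\tilde p$$
for some $a$. For any $r$ and $c$, then,
$$R_{s_i}(p-\tilde p^{\,r,c})\to R_a\tilde p-R_r\tilde p.$$
Except for a discrete set of $r$, the limit is nonzero. At some $\tau<0$ it has a full jet, of index at most $m$ by (4.1). Thus $V(p-\tilde p^{\,r,c};s_i\tau)\le m$ for large $i$.

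Since $s_i\tau\to-\infty$, we get $V(p-\tilde p^{\,r,c})\le m$. The excluded values of $r$ follow by passage to the limit. By Proposition 4.2(b), $p$ is a rescaling of $\tilde p$. ∎

It remains to compare different cycles. The deformation used below is modeled on Kolmogorov's comparison argument for perfect splines [13].

**Proposition 4.4.** *Two cycles that are not rescalings of each other have different indices. The one with the larger index has the longer period in $s$.*

**Proof.** Let the cycles be $p,\tilde p$, with indices $m,\tilde m$ and periods $\ell,\tilde\ell$.

*Step 1: the ranges of $P$ and $\tilde P$ are nested.* Simultaneous rescaling moves the pair $(p,R_r\tilde p)$ by a linear flow on a torus, so the pair is recurrent in both directions. The index of $p-R_r\tilde p$ at a time when its jet is full therefore recurs at times tending to $-\infty$ and to $0$. Being monotone, the index is constant on $t<0$.

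By Proposition 3.1, none of these differences has a multiple zero at a negative time. Hence the closed plane curves $\gamma=(P,P')$ and $\tilde\gamma=(\tilde P,\tilde P')$ are disjoint. In particular, the maxima of $P$ and $\tilde P$ differ, and so do the minima. Each curve winds once around the origin.

Choose the notation so that $\max P>\max\tilde P$. Then $\tilde\gamma$ has winding number zero about one point of $\gamma$, and hence about all of them. If $\min\tilde P<\min P$, the same would hold with the curves interchanged. But on a ray from the origin, the first point of $\gamma\cup\tilde\gamma$ lies on one curve and is wound around by the other. Therefore
$$\min P<\min\tilde P<0<\max\tilde P<\max P.\tag{4.2}$$

*Step 2: $V(p-R_r\tilde p)\le m$ for all $r$.* Choose increasing times $\tau_j$, $j\in\mathbb Z$, one in each interval between consecutive zeros of $p$, that correspond alternately to $\max P$ and $\min P$ and satisfy $\tau_{j+2}=e^{-\ell}\tau_j$. For $0\le\theta\le1$ let
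$$f=p-\theta R_r\tilde p,$$
with jet $w$. By (4.2), $f(\tau_j)$ has the sign of $p(\tau_j)$. For $\theta<1$, the piecewise constant function $f^{(N)}$ has the strict sign of $\sigma p$. So between $\tau_j$ and $\tau_{j+1}$, the function $f$ has at least one zero and $f^{(N)}$ has exactly one sign change.

Take $\theta<1$. Let $S(t)$ count the sign changes in $f,\dot f,\dots,f^{(N)}$, which are all nonzero except at isolated times. We use the Budan–Fourier argument. Just before a time at which a block of these derivatives vanishes, the block and the next derivative alternate in sign; just after, they all agree. Consequently $S$ loses at least one at each zero of $f$, and its only possible gain is one at each sign change of $f^{(N)}$. Hence
$$S(\tau_{j+1}-)\le S(\tau_j+).$$

Near each $\tau_j$, the function $f^{(N)}$ has the sign of $\sigma f$, so $S$ agrees with $V$. The description of the blocks gives $S(\tau_j+)=V(w(\tau_j))$. It also shows that $S(\tau_{j+1}-)$ is the largest value of $V$ near the vector $w(\tau_{j+1})$. Thus
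$$V(w(\tau_j))\le m\quad\Longrightarrow\quad V\le m\text{ on a neighborhood of }w(\tau_{j+1}).\tag{4.3}$$

Let $\Theta$ be the set of $\theta\in[0,1)$ such that $V(w(\tau_j))\le m$ for all $j$ and $r$. It contains $0$, and it is relatively closed by lower semicontinuity. Up to dilation, all the vectors $w(\tau_j)$ arise from $j\in\{0,1\}$ and a compact interval of values of $r$. So $\Theta$ is open by (4.3), and $\Theta=[0,1)$. Letting $\theta\to1$ and using $\tau_j\to-\infty$ as $j\to-\infty$ completes this step.

*Step 3: $\tilde m<m$.* Proposition 4.2(a), applied to the torus of pairs, gives $V(p-\tilde p^{\,r,c})\le m$ for all $r,c$. For $0<t<c$ this difference is $-\tilde p^{\,r,c}$, so $\tilde m\le m$. Equality is excluded by Proposition 4.2(b).

*Step 4: $\tilde\ell<\ell$.* Suppose $\tilde\ell\ge\ell$. For one of the two signs, the intervals on which $\tilde P$ has that sign are at least as long as those of $P$, and strictly longer if $\tilde\ell>\ell$. By periodicity or recurrence, we can choose $r$ so that $R_r\tilde p$ has the sign of $p$ throughout infinitely many of the intervals between consecutive zeros of $p$ after $\tau_0$.

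Let $f=p-R_r\tilde p$. On those intervals $f^{(N)}=0$, and elsewhere $f^{(N)}$ is zero or has the sign of $\sigma p$. The number of its sign changes on $[\tau_0,\tau_J]$ therefore falls short of $J$ by an amount tending to infinity with $J$. But $f$ has at least $J$ zeros there, so Rolle's theorem gives at least $J-N$ sign changes. This is a contradiction. ∎

**Theorem 4.5.** *For $j=1,\dots,\lfloor q/2\rfloor$, the set $\mathcal X_{q+2j-1}$ consists of the rescalings of a single cycle, and there are no other cycles. For the $j$th cycle, the ratio $t'/t$ of consecutive zeros $t<t'<0$ is a constant $\lambda_j^+$ when $p>0$ between them and a constant $\lambda_j^-$ when $p<0$. These constants lie in $(0,1)$ and depend only on $q$, $j$ and $\alpha/\beta$. The products $\lambda_j^+\lambda_j^-$ decrease strictly with $j$.*

*If $\alpha=\beta$, then $\lambda_j^+=\lambda_j^-$, and this number is a root of*
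$$\sum_{k=1}^{2q}(-1)^k\binom{2q}{k}\frac{1-\lambda^k}{1+\lambda^k}=0.\tag{4.4}$$

**Proof.** The numbers $q+2j-1$ are the admissible indices below $N$. By Theorem 3.3, each is the terminal index $m$ of some solution. The rescalings of that solution about its termination time have a limit in $\mathcal X_m$, so $\mathcal X_m\neq\emptyset$. Propositions 4.3 and 4.4 give uniqueness and the ordering, since $\lambda_j^+\lambda_j^-=e^{-\ell}$. Multiplying $\alpha$, $\beta$ and $p$ by one positive constant leaves the zeros unchanged.

If $\alpha=\beta$, then $-p$ is a cycle of the same index as $p$, hence a rescaling of it. So the two ratios have a common value $\lambda$. Place the zeros at $-\lambda^i$. Taylor's formula at $0$ turns $p(-1)=0$ into
$$\sum_{i\ge0}(-1)^i\big[(1-\lambda^{i+1})^N-(1-\lambda^i)^N\big]=0.$$
Expanding the powers and summing the geometric series gives (4.4). ∎

The calculation leading to (4.4) is the classical one for self-similar solutions [3], [6]. For $q=2$ it gives Fuller's ratio $0.2421\ldots$.

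## 5. Behavior at junctions.

An arc $z$ with $z(T)=0$ *arrives in mode $j$*, where $1\le j\le\lfloor q/2\rfloor$, if the zeros of $z_0$ just before $T$ form a sequence of sign changes $s_i\uparrow T$ with
$$\frac{T-s_{i+1}}{T-s_i}\to\lambda_j^{\pm}.$$
The two limits are taken along the intervals $(s_i,s_{i+1})$ on which $z_0$ is positive and negative respectively. The arc *arrives without switching* if $z_0\neq0$ just before $T$.

**Theorem 5.1.** *Suppose $z(T)=0$, and for every $\varepsilon>0$ the arc $z$ is an $\varepsilon$-solution on some left neighborhood of $T$. Then exactly one of the following holds:*

*(a) $z$ vanishes on a left neighborhood of $T$;*

*(b) $q$ is odd and $z$ arrives without switching;*

*(c) $z$ arrives in mode $j$ for a unique $j\le\lfloor q/2\rfloor$, and its rescalings about $T$ approach the orbit of the $j$th cycle.*

*The same holds to the right of $T$, with time reversed.*

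**Proof.** Take $T=0$. If (a) fails, then $z\neq0$ just before $0$ by Proposition 2.2(c), and Proposition 4.1 supplies an index $m$.

If $m=N$, then $q$ is odd. Zeros of $z_0$ accumulating at $0$ would produce an element of $\mathcal X_N$ vanishing at $-1$. There is none, so (b) holds.

If $m=q+2j-1<N$, every limit is a rescaling of the $j$th cycle by Theorem 4.5. By (2.3), the rescaled functions $z_0$ converge along subsequences, locally uniformly, together with their a.e. derivatives. The limit has only simple zeros. Near each of them the approximating function has exactly one zero, a sign change, and on compact subsets of $t<0$ it has no others. Rescaling at the zeros of $z_0$ gives the asserted ratios. They determine $j$, because the products $\lambda_j^+\lambda_j^-$ are distinct. ∎

The errors allowed in (2.3) include the terms of higher weighted order in normal forms of the kind used in [6]. Theorem 5.1 therefore applies to such systems as well as to those satisfying (A2).

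**Theorem 5.2.** *For every $q\geq1$, $\alpha,\beta>0$ and $\xi\in\mathbb R^q$, problem $(\mathcal F)$ has a unique optimal trajectory, which reaches the origin in finite time. There are closed sets*
$$\mathbb R^q=\Gamma_1\supset\Gamma_2\supset\dots\supset\Gamma_{\lceil q/2\rceil}\supset\Gamma_{\lceil q/2\rceil+1}=\{0\},$$
*forward invariant under the optimal motion, with the following properties.*

*(a) For $j\le\lceil q/2\rceil$, the set $\Gamma_j$ is the graph of a continuous function of the last $q-2j+2$ coordinates, defined for all their values.*

*(b) For $j\le\lfloor q/2\rfloor$, the optimal trajectory from each point of $\Gamma_j\setminus\Gamma_{j+1}$ arrives in mode $j$.*

*(c) For odd $q$, the optimal trajectories from the curve $\Gamma_{(q+1)/2}$, with the origin removed, arrive without switching.*

*In particular, for $q\ge2$ the first mode occurs on an open dense set of initial states of full measure.*

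**Proof.** Let $\Gamma_j$ be the image of $W_{q+2j-1}$ under $z\mapsto\sigma(z_q,\dots,z_{N-1})$. Theorem 3.3 and Proposition 2.3 give existence, uniqueness, finite arrival time and (a). Invariance is clear from the definition of $W_m$.

A trajectory from $\Gamma_j\setminus\Gamma_{j+1}$ has terminal index $q+2j-1$, so its rescaled limits have that index. The proof of Theorem 5.1 then gives (b) and (c). Finally, $\Gamma_2$ is a point or a continuous graph of codimension two. It is thus closed and has measure zero. ∎

**Theorem 5.3.** *Under (A1)–(A3), the critical times form a finite union of points and closed intervals. On these intervals $u=\bar u$ a.e. Elsewhere $u$ is bang-bang, and its switching times can accumulate only at those boundary points $T$ of the critical set where $u^-<\bar u(T)<u^+$.*

*At such a point put*
$$\alpha=u^+-\bar u(T),\qquad\beta=\bar u(T)-u^-.$$
*On each side of $T$ in $[t_0,t_1]$ that is not occupied by a critical interval, either $q$ is odd and $u$ is constant near $T$, or the switching times follow one of the $\lfloor q/2\rfloor$ modes, with the ratios $\lambda_j^\pm$ of Theorem 4.5.*

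*This applies in particular to every optimal control of $(\mathcal P)$, under the hypothesis of Proposition 1.1, for which (A3) holds.*

**Proof.** A zero of $p$ at a noncritical time is isolated. At a critical time with $\bar u(T)\notin[u^-,u^+]$, (A2) shows that $p^{(N)}$ has a fixed strict sign near $T$, so this zero too is isolated.

By (A3), every other critical time has $u^-<\bar u(T)<u^+$. Let $z$ be the jet of $p/\kappa(T)$. By (A1), $u(t)-\bar u(T)\in\partial h(z_0(t))$ a.e. By (A2) and continuity,
$$\dot z_k=z_{k+1}\ \ (k\le N-2),\qquad\sigma\dot z_{N-1}=u(t)-\bar u(T)+o(1)\quad\text{as }t\to T.$$
Theorem 5.1 therefore applies on each side of $T$, and gives the stated alternatives.

In particular, each critical time has one-sided punctured neighborhoods that are entirely critical or entirely noncritical. The boundary of the critical set is thus compact and discrete, hence finite. On a critical interval $p^{(N)}=0$, so $u=\bar u$ a.e. there. ∎
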